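\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cm}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\title{Mean Estimation, Not Cuts, Determines the Message Complexity of Strongly Convex Stochastic Optimization over Directed Networks up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
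We ask how many messages $n$ agents must exchange to minimize the average of their smooth strongly convex costs from noisy gradients. The network is a fixed, known, strongly connected directed graph with a positive price on each arc. The agents share a random seed, and the dimension is unrestricted. Let $\Gamma_0$ be the price of a round trip to all agents, and let $\Gamma$ be the best constant such that the mean of $n$ numbers, one per agent, can be estimated to every normalized error $\delta$ at price $\Gamma/\delta$. For condition number $\kappa\ge22$, any positive noise level and small enough $\epsilon$, we prove that the optimal communication cost of an $\epsilon$-optimal solution is $(\Gamma_0+\Gamma\sqrt\kappa)\ln(1/\epsilon)$, up to factors polylogarithmic in $n$. The upper bound is attained by a linearly convergent variance reduced algorithm that samples $\mathcal O(1/\epsilon^2)$ gradients per agent. The lower bound allows randomization and messages of any length; it only requires that the number of operations and the expected size of the queries do not grow with the dimension. Cuts do not capture this law: we construct networks with unit prices on which the cut bound is of order $\sqrt n$, while $\Gamma$ is at least of order $n^{9/16}/\sqrt{\ln n}$.
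\end{abstract}

\section{Introduction}

In many applications of distributed optimization, such as sensor networks \cite{rabbat}, the scarce resource is the number of transmissions. Lei, Yi, Chen and Hong \cite{lei} showed that gradient noise need not make this number large. On an undirected graph, gradient tracking with geometrically growing batches reaches accuracy $\epsilon$ with $\mathcal O(\ln(1/\epsilon))$ messages per link and $\mathcal O(1/\epsilon^2)$ sampled gradients per agent. They proposed to study directed graphs next, and to find the communication complexity attainable with variance reduction of the SVRG type \cite{svrg}.

Behind both proposals is one question: on a given network, what is the smallest possible coefficient of $\ln(1/\epsilon)$? We answer it for every strongly connected directed network, up to logarithms of the number $n$ of agents, in the worst case over the dimension. The answer involves the condition number $\kappa$, the price $\Gamma_0$ of a round trip to all agents, and a constant $\Gamma$ that measures the price of estimating a mean. Our contributions are the following.
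\begin{itemize}
\item We turn any family of mean estimators into an accelerated, linearly convergent algorithm. Given the network and a shared random seed, it has expected communication cost $\mathcal O((\Gamma_0+\Gamma\sqrt\kappa\ln^2n)\ln(1/\epsilon))$ and oracle complexity $\mathcal O(1/\epsilon^2)$ per agent (Theorem~\ref{thm:up}).
\item Conversely, we turn data that are hard for mean estimation into a hard quadratic problem. For $\kappa\ge22$, positive noise and small $\epsilon$, no protocol with dimension-free bounds on its operations and queries improves on the algorithm by more than a polylogarithmic factor in $n$ (Theorem~\ref{thm:low}). The same holds arc by arc (Corollary~\ref{cor}).
\item We show that $\Gamma$ can exceed, by a power of $n$, the bound obtained by combining the two-party requirements of all cuts (Theorem~\ref{thm:sep}).
\end{itemize}

{\it Literature review on communication complexity}.
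Most results count synchronous rounds. Optimal round complexities over undirected gossip networks are given in \cite{scaman,kovalev}, an accelerated stochastic method in \cite{sun}, and linearly convergent methods for directed graphs in \cite{pushpull}. Every agent transmits in every round of these methods, so their message bounds are at best of order $n\sqrt\kappa\ln(1/\epsilon)$. On a star, accelerated finite-sum methods \cite{katyusha,lanzhou} need only $\mathcal O((n+\sqrt{n\kappa})\ln(1/\epsilon))$ messages, and the corresponding oracle bound is essentially optimal \cite{lanzhou,ws}. Token algorithms \cite{hendrikx} carry such savings to other graphs by random walks. Tyurin \cite{tyurin} characterizes, through minimum cuts, the running time of nonconvex stochastic optimization under symmetric bandwidth limits. We know of no published characterization of the message complexity of directed networks.

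The lower bounds of \cite{arjevani,scaman} divide Nesterov's tridiagonal quadratic \cite{nesterov} between two groups of agents, so that progress requires messages between the groups. Our main new tool replaces the coordinates of that quadratic by tensor products. Progress then requires an accurate estimate of a mean, which can be much more expensive than crossing a cut.

Several other ingredients are borrowed. The algorithm combines nested variance reduction \cite{snvrg}, negative momentum \cite{katyusha}, randomized debiasing \cite{rhee} and the growing batches of \cite{lei}. Its analysis follows the online-to-batch view of \cite{cutkosky}. Worst-case linear estimation of a mean is studied in \cite{cheng,cvv}. The lower bound uses ball growing as in \cite{lr} and random rotations as in \cite{ws}, and the form of our quadratic resembles the clock construction of \cite{kitaev}.

Section II gives the model and the algorithm, and Section III the upper and lower bounds. Section IV treats examples and Section V concludes. Two longer proofs are in the Appendix.

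{\em Notations}. Norms are Euclidean, $\otimes$ is the tensor product, and $\dist(x,\K)$ is the distance from $x$ to a subspace $\K$. For a family $(y_i)$ indexed by the agents, $\bar y=\frac1n\sum_iy_i$. We put $\Lambda=\lceil\log_2n\rceil+1$. The letter $C$ denotes sufficiently large absolute constants, which may differ between occurrences.

\section{Problem Statement and Algorithm Design}

\subsection{Problem Formulation}

The agents $\V=\{1,\dots,n\}$, $n\ge2$, seek the minimizer $x^*$ of
\begin{equation}
F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\R^d .
\end{equation}

\begin{assumption}\label{a1}
The directed graph $\mathcal G=(\V,\mathcal E)$ is fixed and strongly connected. A message along an arc $e$ has price $c_e>0$.
\end{assumption}

\begin{assumption}\label{a2}
Each $f_i$ is $\eta$-strongly convex with an $L$-Lipschitz gradient, and $F(0)-F(x^*)\le\eta R^2/2$. We write $\kappa=L/\eta$.
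\end{assumption}

\begin{assumption}\label{a3}
A query of agent $i$ at $x$ returns a vector $g_i(x,\xi)$, with a fresh independent $\xi$, such that $\E g_i(x,\xi)=\nabla f_i(x)$ and $\E\|g_i(x,\xi)-\nabla f_i(x)\|^2\le\nu^2$.
\end{assumption}

An \emph{instance} consists of a dimension $d$, functions and oracles satisfying these assumptions. Note that $\|x^*\|\le R$.

A \emph{protocol} knows the network and $\eta,L,R,\nu,\epsilon,d$. It performs a sequence of operations, each of which is a query or a message along an arc. The next operation may be chosen from the entire history. The \emph{view} of an agent consists of a shared random seed, the list of agents and arcs that have acted so far, its own oracle answers, and the messages it has received. Its query points, its messages and its output $\hat x_i$ are arbitrary measurable functions of its view. Messages may have any length.

We impose one regularity condition. There must be a finite $T$, independent of the instance and in particular of $d$, that bounds both the number of operations and the expected sum of the norms of the query points. The value of $T$ does not enter our bounds.

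A protocol is \emph{$\epsilon$-accurate} if $\E\|\hat x_i-x^*\|\le\epsilon$ for all agents and instances. The \emph{communication complexity} $\Cm(\epsilon)$ is the infimum, over $\epsilon$-accurate protocols, of the worst-case expected total price of the messages. With unit prices it counts messages.

\subsection{The Price of Estimating a Mean}

Fix a root $z\in\V$. For $S\subseteq\V$, let $c_z(S)$ be the least total price of a set of arcs that contains paths from $z$ to each agent of $S$ and back. This function is monotone and subadditive. The number $\Gamma_0=c_z(\V)$ does not depend on $z$; with unit prices it lies between $n$ and $2n$.

A \emph{poll} is a random vector $w\in\R^n$, used to estimate $\bar y$ by $\sum_iw_iy_i$. Its weights may be dependent and negative. Define
\[
\cost(w)=\E\,c_z(\supp w),\qquad
\err(w)^2=\sup\Big\{\E\Big(\sum_iw_iy_i-\bar y\Big)^2:\ y\in\R^n,\ \frac1n\sum_iy_i^2\le1\Big\}.
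\]
Summing over coordinates shows that, for vectors $y_i$,
\begin{equation}\label{eq:vec}
\E\Big\|\sum_iw_iy_i-\bar y\Big\|^2\le\err(w)^2\cdot\frac1n\sum_i\|y_i\|^2 .
\end{equation}
The \emph{polling constant} of the network is
\begin{equation}
\Gamma=\min_{z\in\V}\ \sup_{\delta>0}\ \delta\cdot\inf\{\cost(w):\err(w)\le\delta\}.
\end{equation}
The polls $w=0$ and $w=\mathbf 1/n$ show that $\Gamma\le\Gamma_0$. Taking $y_i=\sqrt n$ at one agent and zero elsewhere shows that
\begin{equation}\label{eq:hit}
\err(w)^2\le\frac1{2n}\quad\Longrightarrow\quad \mathbb P(w_i\ne0)\ge\frac12\ \text{ for every }i .
\end{equation}
In particular $\Gamma>0$.

\begin{lemma}\label{lem:poll}
Let $z$ attain the minimum in the definition of $\Gamma$. For every $b\ge1$ there is a poll with
\[
\E w=\mathbf 1/n,\qquad \err(w)^2\le1/b,\qquad \E\|w\|^2\le1/n+1/b,\qquad \cost(w)\le C\Gamma\sqrt b .
\]
Moreover, $\Gamma_0\le C\Lambda\sqrt n\,\Gamma$.
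\end{lemma}
{\bf Proof.} For $k\ge0$ take polls $w^k$ with error at most $2^{-k}\delta$ and cost at most $2^{k+1}\Gamma/\delta$. Take Bernoulli variables $\chi_k$ of mean $3^{-k}$, independent of these polls, and put
\[
w=w^0+\sum_{k\ge1}3^k\chi_k(w^k-w^{k-1}).
\]
The sum is almost surely finite. By Minkowski's inequality it converges in mean square, and $\err(w)\le\delta+3\delta\sum_k(\sqrt3/2)^k\le C\delta$. Hence $\E w=\lim_k\E w^k=\mathbf 1/n$. Subadditivity gives $\cost(w)\le C(\Gamma/\delta)\sum_{k\ge0}(2/3)^k$. Choose $\delta=1/(C\sqrt b)$. The covariance matrix of $w$ then has norm at most $1/(nb)$, hence trace at most $1/b$.

For the last claim, repeat a poll with $\err^2\le1/(2n)$ and cost at most $2\Gamma\sqrt{2n}$ independently until every agent has been polled. By \eqref{eq:hit} the expected number of repetitions is at most $C\Lambda$. Subadditivity and Wald's identity finish the proof. \hfill$\Box$

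\subsection{A Gradient Tracking Algorithm with Nested Polls}

The root tracks $\nabla F$ on several time scales, using cheap polls often and accurate polls rarely. An epoch has $M=2^H$ iterations, where $32\sqrt\kappa\le M<64\sqrt\kappa$. Let $J$ be the largest integer with $4^J\le\min\{n,M^2\}$, so that $J\le\min\{H,\Lambda\}$. Set
\[
A=\frac M{16},\qquad \gamma=\frac A{8L},\qquad \theta_j=1+\frac{\max\{J-1-j,0\}}\Lambda,\qquad b_j=3\cdot4^j\Lambda^2 .
\]
For $0\le t<M$, let $\ell(t)$ be the largest $j\le J$ such that $2^j$ divides $t$, and let $\mathcal J(t)=\{j:0\le j<J,\ j\le\ell(t)\}$. A \emph{block of level $j$} is a set $\{m2^j,\dots,(m+1)2^j-1\}\subseteq\{0,\dots,M-1\}$. If the binary digit of $t$ with weight $2^j$ is one, let $I_j(t)$ be the block of level $j$ just before the one containing $t$. Otherwise let $I_j(t)=\emptyset$. In epoch $k$, each occurrence of $\tilde g_i(x)$ denotes the average of $N_k$ fresh oracle answers of agent $i$ at $x$.

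\begin{algorithm}[ht]
\caption{Variable sample-size gradient tracking with nested polls}\label{alg}
{\em Initialization}: $X_0=0$, held by the root $z$ of Lemma~\ref{lem:poll}.

{\em Epoch $k=0,1,\dots$}: Set $x(0)=v(0)=X_k$. For $t=0,\dots,M-1$:
\begin{enumerate}
\item If $t\ge1$, compute
\begin{align}
v(t)&=x(0)-\gamma\sum_{j=0}^{H-1}\theta_j\sum_{s\in I_j(t)}\hat g(s),\label{eq:v}\\
x(t)&=\frac{v(t)+Au(t-1)+\frac A\Lambda\sum_{j\in\mathcal J(t)}x(t-2^j)}{1+A+\frac A\Lambda|\mathcal J(t)|}.\label{eq:x}
\end{align}
\item If $\ell(t)=J$, collect $\hat g(t)=\frac1n\sum_i\tilde g_i(x(t))$. Otherwise let $t'=t-2^{\ell(t)}$, draw a fresh poll $w$ from Lemma~\ref{lem:poll} with $b=b_{\ell(t)}$, and collect
\begin{equation}\label{eq:g}
\hat g(t)=\hat g(t')+\sum_iw_i\big(\tilde g_i(x(t))-\tilde g_i(x(t'))\big).
\end{equation}
\item Set $u(t)=x(t)-\hat g(t)/(2L)$.
\end{enumerate}
Set $X_{k+1}=\frac1M\sum_tx(t)$. After the last epoch, send this point to all agents.
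\end{algorithm}

The polls are drawn from the shared seed. To evaluate \eqref{eq:g}, two points travel along a tree directed away from $z$, and partial sums return along a tree directed towards $z$. Each message is a single vector in $\R^d$, and the total price is at most $3c_z(\supp w)$.

\section{Convergence Analysis}

\subsection{Preliminary Lemma}

Write $\varphi(x)=F(x)-F(x^*)$. The error of a poll stays in the tracker for many iterations, so $\hat g(t)$ is biased given the past. The decreasing weights $\theta_j$ supply the damping that absorbs this bias. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:epoch}
Suppose Assumptions \ref{a1}--\ref{a3} hold. There is an absolute constant $C_1$ such that, in epoch $k$ and conditionally on $X_k$,
\[
\frac1M\sum_{t=0}^{M-1}\E\varphi(x(t))\le\frac14\varphi(X_k)+\frac{C_1\nu^2}{\eta MN_k}.
\]
\end{lemma}

\subsection{Linear Convergence Rate}

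\begin{theorem}\label{thm:up}
Suppose Assumptions \ref{a1}--\ref{a3} hold, and run Algorithm~\ref{alg} with $N_k=1+\lceil8C_12^k\nu^2/(\eta^2R^2M)\rceil$. Then $\E\|X_k-x^*\|^2\le2^{-k}R^2$. For $\epsilon\le R/2$, stopping after $\lceil2\log_2(R/\epsilon)\rceil$ epochs gives an $\epsilon$-accurate protocol. Its expected cost, and hence $\Cm(\epsilon)$, is at most
\begin{equation}\label{eq:up}
C\big(\Gamma_0+\Lambda^2\Gamma\sqrt\kappa\big)\ln\frac R\epsilon ,
\end{equation}
and each agent makes at most $C\big(\nu^2/(\eta\epsilon)^2+\sqrt\kappa\ln(R/\epsilon)\big)$ queries.
\end{theorem}
{\bf Proof.} Lemma~\ref{lem:epoch} and convexity give $\E\varphi(X_{k+1})\le\frac14\E\varphi(X_k)+2^{-k}\eta R^2/8$. By induction $\E\varphi(X_k)\le2^{-k}\eta R^2/2$, and strong convexity gives the rate. The lemma also bounds $\E\|x(t)\|$ uniformly over instances, so the regularity condition holds. An agent makes at most $2MN_k$ queries in epoch $k$, and summing over $k$ gives the oracle bound.

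For $j<J$, an epoch contains at most $M2^{-j}$ iterations with $\ell(t)=j$, each of expected cost at most $C\Gamma2^j\Lambda$. Together these cost at most $C\Lambda^2\Gamma M$. There are $M2^{-J}\le1+2M/\sqrt n$ iterations with $\ell(t)=J$. By Lemma~\ref{lem:poll} they cost at most $C(\Gamma_0+\Lambda\Gamma M)$. The final broadcast costs at most $\Gamma_0$. \hfill$\Box$

\subsection{Complexity Analysis}

Our main result is that \eqref{eq:up} is nearly optimal on every network.

\begin{theorem}\label{thm:low}
Suppose Assumptions \ref{a1}--\ref{a3} hold with $\nu>0$ and $\kappa\ge22$.

(i) If $\ln(R/\epsilon)\ge C\Lambda^2$, then
\[
\Cm(\epsilon)\ge\frac{\Gamma_0+\Gamma\sqrt\kappa}{C\Lambda^3}\ln\frac R\epsilon .
\]

(ii) If $\Gamma\sqrt\kappa\ge C\Lambda\Gamma_0$, which holds whenever $\kappa\ge Cn\Lambda^4$, then for all $\epsilon\le R/C$,
\[
\Cm(\epsilon)\ge\frac{\Gamma\sqrt\kappa}{C\Lambda}\ln\frac R\epsilon .
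\]
\end{theorem}

The proof uses the following objects. A \emph{stage} is a family $p=(p_i)_{i\in\V}$ of vectors in a finite-dimensional Euclidean space with $\|\bar p\|=1$. Its \emph{energy} is $\frac1n\sum_i\|p_i\|^2\ge1$. A \emph{gate} of length $h$ is a sequence of stages $p^1,\dots,p^h$.

A sequence of messages \emph{carries} the word $(i_1,\dots,i_h)$ if some subsequence of it forms a walk from $i_1$ through $i_2,i_3,\dots$ to $i_h$. Equal consecutive letters need no message. The gate \emph{resists the budget $B$} if, for every sequence of messages of total price at most $B$, the projection of the unit vector $\bar p^1\otimes\dots\otimes\bar p^h$ onto
\[
\spn\{p^1_{i_1}\otimes\dots\otimes p^h_{i_h}:\ (i_1,\dots,i_h)\text{ is carried}\}
\]
has squared norm at most $1/2$. The next lemma, proved in the Appendix, converts a gate into a hard optimization problem.

\begin{lemma}\label{lem:chain}
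Let $\nu>0$ and $\kappa\ge22$, and let a gate of length $h$ resist a budget $B>0$. Then
\[
\Cm(\epsilon)\ge\frac B2\Big(\frac{\ln(R/(6\epsilon))}{h\mu}-1\Big)
\]
in each of the following cases.

(a) All energies are at most $r$, where $r\le\kappa/176$; all $\|p_i^k\|^2\le\kappa r/11$; and $\mu=7\sqrt{r/\kappa}$.

(b) All $\|p^k_i\|\le P$, and $\mu=\ln(2P)$.
\end{lemma}

A general protocol has no root, and it may combine the work of many unconnected groups. The next lemma reduces this situation to rooted polls. Measure directed distances by price. Let $r_0$ be the least number for which there are an agent $z$ and a set $Z$ of at least $n/2$ agents whose distances from $z$ and to $z$ are all at most $r_0$. For the rest of this section, fix this $z$ and this $Z$.

\begin{lemma}\label{lem:gate}
(i) If $r_0>0$, some gate of length $2$, with energies and norms at most $32$, resists $r_0/(\Lambda+1)$.

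(ii) Let $B\ge4r_0$. Let $p$ be a stage such that the projection of $\bar p$ onto $\spn\{p_i:i\in S\}$ has squared norm at most $0.97$ whenever $c_z(S)\le B$. Then some gate of length at most $C\Lambda$ resists $B/2$. It consists of copies of $p$ and two stages whose vectors have squared norms at most $8$.
\end{lemma}
{\bf Proof.} (i) Let $\Delta=r_0/(\Lambda+1)$. Since $\Lambda\Delta<r_0$, every agent has an out-ball or an in-ball of radius $\Lambda\Delta$ with at most $3n/4$ agents. Start with $Y=\V$ and repeat the following step. Pick an agent in $Y$ and such a direction. Let $Y_k$ be the part of $Y$ in its ball of radius $k\Delta$ in that direction. As $2^\Lambda>n$, some $k<\Lambda$ has $|Y_{k+1}|\le2|Y_k|$. Mark the agents of $Y_k$ with the direction, and delete $Y_{k+1}$ from $Y$.

Stop as soon as at least $n/8$ agents have been deleted. Then $|Y|\ge n/8$, and at least $n/32$ agents bear the same mark. All distances from out-marked agents to $Y$, and from $Y$ to in-marked agents, exceed $\Delta$. So there are sets $S_1,S_2$ of size at least $n/32$ such that every path from $S_1$ to $S_2$ costs more than $\Delta$. Take the scalar stages $p^k_i=(n/|S_k|)\mathbf 1\{i\in S_k\}$, $k=1,2$. Every word carried within the budget $\Delta$ gives the zero tensor.

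(ii) Let $e_0,\dots,e_n$ be orthonormal, and define the stage
\[
t_i=\frac n{|Z|}\cdot\frac{e_0+e_i}{\sqrt{1+1/|Z|}}\quad(i\in Z),\qquad t_i=0\quad(i\notin Z).
\]
Consider the gate $(t,p,\dots,p,t)$ with $m$ copies of $p$, and messages of total price at most $B/2$. For $a,a'\in Z$, let $S_{aa'}$ be the set of agents on walks from $a$ to $a'$ that use only the arcs of these messages. Adding paths from $z$ to $a$ and from $a'$ to $z$ shows that $c_z(S_{aa'})\le B/2+2r_0\le B$. A vector in the span of the carried words has the form
\[
x=\sum_{a,a'\in Z}(e_0+e_a)\otimes\zeta_{aa'}\otimes(e_0+e_{a'}),\qquad \zeta_{aa'}\in\big(\spn\{p_i:i\in S_{aa'}\}\big)^{\otimes m}.
\]
Its components $e_a\otimes\zeta_{aa'}\otimes e_{a'}$ show that $\|x\|^2\ge\sum\|\zeta_{aa'}\|^2$. Therefore
\[
|\ip x{\bar t\otimes\bar p^{\otimes m}\otimes\bar t}|\le2(0.97)^{m/2}\sum_{a,a'}\|\zeta_{aa'}\|\le2n(0.97)^{m/2}\|x\| .
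\]
This is at most $\|x\|/\sqrt2$ for some $m\le C\Lambda$. \hfill$\Box$

The stage to which we apply this lemma comes from the least favourable data for mean estimation.

\begin{lemma}\label{lem:dual}
There are $B\in(0,\Gamma_0]$ and $v\in(0,1/4]$ with $B\sqrt v\ge\Gamma/8$, and a stage $p$ of energy at most $1/v$, with the following property. Whenever $c_z(S)\le B$, the projection of $\bar p$ onto $\spn\{p_i:i\in S\}$ has squared norm at most $15/16$.
\end{lemma}
{\bf Proof.} For $\lambda>0$ let $\Phi(\lambda)=\inf_w\{\err(w)^2+\lambda\cost(w)\}$, over polls rooted at $z$. This function is concave, hence continuous, and $\Phi(\lambda)\le\min\{1,\lambda\Gamma_0\}$. So $\Phi(\lambda)^{3/2}/\lambda$ attains its maximum $\Gamma'$ at some $\lambda$, which we fix.

We have $\Gamma'\ge\Gamma$. Indeed, given $\delta>0$ and $\Gamma''>\Gamma'$, we have $\Phi(\delta^3/\Gamma'')<\delta^2$. Thus some poll has error at most $\delta$ and cost at most $\Gamma''/\delta$. Put $v=\Phi(\lambda)/4$ and $B=v/\lambda$. Then $B\sqrt v=\Gamma'/8$, and $B$ and $v$ lie in the stated ranges.

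The quantity $\err(w)^2+\lambda\cost(w)$ is the largest eigenvalue of
\[
\E\big[n(w-\mathbf 1/n)(w-\mathbf 1/n)^T+\lambda c_z(\supp w)I_n\big].
\]
These matrices form a convex set. By the minimax theorem for a bilinear function on two convex sets, one of them compact \cite{sion}, some $\Sigma\succeq0$ of trace one has inner product at least $\Phi(\lambda)$ with all of them. Take vectors $y_i$ with Gram matrix $n\Sigma$, so that $\frac1n\sum_i\|y_i\|^2=1$. Write $\res(S)=\dist(\bar y,\spn\{y_i:i\in S\})^2$. Deterministic polls give
\begin{equation}\label{eq:res}
\res(S)+\lambda c_z(S)\ge4v\qquad\text{for all }S\subseteq\V .
\end{equation}

Let $S_0$ minimize $\res(S)+8\lambda c_z(S)$. By \eqref{eq:vec} the minimum is at most $\Phi(8\lambda)$, which is at most $4\Phi(\lambda)=16v$ by the choice of $\lambda$. Thus $\res(S_0)\le16v$ and $\lambda c_z(S_0)\le2v$. By \eqref{eq:res} and subadditivity, $\res(S_0\cup S)\ge v$ whenever $c_z(S)\le B$. Let $p_i$ be the component of $y_i$ orthogonal to $\spn\{y_j:j\in S_0\}$, divided by $\sqrt{\res(S_0)}$. This is a stage of energy at most $1/v$. For $c_z(S)\le B$, the squared distance from $\bar p$ to $\spn\{p_i:i\in S\}$ is $\res(S_0\cup S)/\res(S_0)\ge1/16$. \hfill$\Box$

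\medskip
{\bf Proof of Theorem \ref{thm:low}.} Throughout, $\epsilon\le R/C$. Apply Lemma~\ref{lem:chain} to the gate of Lemma~\ref{lem:gate}(i), using case (a) with $r=32$ if $\kappa\ge176\cdot32$, and case (b) with $P=32$ otherwise. This gives
\begin{equation}\label{eq:r0}
\Cm(\epsilon)\ge\frac{r_0\sqrt\kappa}{C\Lambda}\ln\frac R\epsilon ,
\end{equation}
which is trivial if $r_0=0$. Let $C_2$ be a large absolute constant.

\noindent Case 1: $\Gamma\sqrt\kappa\ge C_2\Gamma_0$. Take $B,v,p$ from Lemma~\ref{lem:dual}. If $B<4r_0$, then $\Gamma\le16r_0$, and \eqref{eq:r0} proves both claims. So let $B\ge4r_0$. Note that $\sqrt{\kappa v}\ge\Gamma\sqrt\kappa/(8\Gamma_0)\ge C_2/8$.

Replace by zero every $p_i$ with $\|p_i\|^2>\kappa/(11v)$. The energy bound shows that this moves $\bar p$ by at most $\sqrt{11/(\kappa v)}\le1/200$. Rescale so that the mean is again a unit vector. The spans have not grown, so the squared projections in Lemma~\ref{lem:dual} are now at most $((\sqrt{15/16}+0.005)/0.995)^2<0.97$. The gate of Lemma~\ref{lem:gate}(ii) satisfies case (a) of Lemma~\ref{lem:chain} with $r=2/v\ge8$. Hence
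\[
\Cm(\epsilon)\ge\frac{B\sqrt{\kappa v}}{C\Lambda}\ln\frac R\epsilon-B\ge\frac{\Gamma\sqrt\kappa}{C\Lambda}\ln\frac R\epsilon-\Gamma_0 .
\]
Under the hypothesis of either (i) or (ii), $\Gamma_0$ is at most half of the term before it. Both claims follow.

\noindent Case 2: $\Gamma\sqrt\kappa<C_2\Gamma_0$. Only (i) is at issue, and it suffices to show $\Cm(\epsilon)\ge\Gamma_0\ln(R/\epsilon)/(C\Lambda^3)$. Let $B=\Gamma_0/(\Lambda+1)$. If $B<4r_0$, use \eqref{eq:r0}. Suppose $B\ge4r_0$.

There is a nonempty set $Y$ such that every $S$ with $c_z(S)\le B$ contains less than half of $Y$. Otherwise $\Lambda$ such sets would cover $\V$ at a price below $\Gamma_0$. Put $p_i=ne_i/\sqrt{|Y|}$ for $i\in Y$, and $p_i=0$ for $i\notin Y$. This stage satisfies the hypothesis of Lemma~\ref{lem:gate}(ii). Case (b) of Lemma~\ref{lem:chain} applies with $P=\max\{n,3\}$, so $h\mu\le C\Lambda^2$, and the claim follows.

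Finally, the sufficient condition on $\kappa$ in (ii) follows from Lemma~\ref{lem:poll}. \hfill$\Box$

Since the prices are arbitrary, the result also covers separate budgets for the arcs.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:low}(i), suppose that some $\epsilon$-accurate protocol sends in expectation at most $u_e>0$ messages along each arc $e$, on every instance. Then Algorithm~\ref{alg}, with a suitable random choice of its root and polls, is $\epsilon$-accurate and sends in expectation at most $C\Lambda^5u_e$ vectors along every arc $e$.
\end{corollary}
{\bf Proof.} Each price vector $c$ gives a version of Algorithm~\ref{alg}, whose vector $u'$ of expected arc loads does not depend on the instance. Theorems \ref{thm:up} and \ref{thm:low} give $\ip c{u'}\le C\Lambda^5\ip cu$. Let $\mathcal U$ be the convex hull of all these load vectors. It is bounded, so by continuity $\inf_{u'\in\mathcal U}\ip c{u'}\le C\Lambda^5$ for all $c\ge0$ with $\ip cu=1$. The minimax theorem gives $\inf_{u'\in\mathcal U}\max_eu'_e/u_e\le C\Lambda^5$. \hfill$\Box$

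\begin{remark}
The noise is used only in Step 4 of the proof of Lemma~\ref{lem:chain}. With exact gradients, Theorem~\ref{thm:low} remains true for span protocols, in which every query, transmitted vector and output of an agent is a linear combination of its own gradients and the vectors it has received. In both cases the hard instances have very large dimension, and we claim no lower bound for a fixed $d$.
\end{remark}

\section{Examples}

In this section all prices equal one. By \eqref{eq:hit}, every network has $\Gamma\ge\sqrt n/C$.

\subsection{Stars, Cycles and Tori}

The average over $b$ independent uniform agents is a poll with $\err^2\le1/b$. On a two-way star it costs at most $2b$. So $\Gamma$ is of order $\sqrt n$, and we recover the known complexity $n+\sqrt{n\kappa}$ up to logarithms. On a directed cycle every round trip costs $n$, so $\Gamma$ is of order $n$.

Now consider the $\sqrt n\times\sqrt n$ torus whose arcs point only right and up, and let $b\le n$. Take the vertical cycle through $z$ and $\lceil\sqrt b\,\rceil$ nearly equally spaced horizontal cycles. Through each sampled agent add the vertical segment between the two adjacent horizontal cycles. This costs at most $C\sqrt{nb}$. For errors below $1/\sqrt n$, poll all agents. Hence $\Gamma\le C\sqrt n$. Up to logarithms, this one-way network of bounded degree needs no more messages than a star.

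\subsection{Networks on Which Cuts Give the Wrong Exponent}

The agents in a set $S$ hold a part of $F$ with smoothness constant $L|S|/n$. If $|S|\le n/2$ and each side of the cut is merged into one machine, the two-party argument of \cite{arjevani,scaman} therefore asks for about $\sqrt{\kappa|S|/n}\,\ln(1/\epsilon)$ messages in each direction, when $\kappa\ge n$. The cheapest way to meet all these requirements costs $\Gamma_{\rm cut}\sqrt\kappa\ln(1/\epsilon)$, where the \emph{cut bound} is
\[
\Gamma_{\rm cut}=\min\Big\{\sum_eu_e:\ u\ge0,\ \sum_{e\text{ leaving }S}u_e\ge\sqrt{\frac{\min\{|S|,n-|S|\}}n}\ \text{ for all }S\subseteq\V\Big\}.
\]

\begin{theorem}\label{thm:sep}
For infinitely many $n$ there is a strongly connected directed graph on $n$ agents with
\[
\Gamma_{\rm cut}\le C\sqrt n\qquad\text{and}\qquad\Gamma\ge\frac{n^{9/16}}{C\sqrt{\ln n}} .
\]
On this graph, if $\nu>0$, $\kappa\ge n$ and $\epsilon\le R/C$, then $\Cm(\epsilon)\ge n^{9/16}\sqrt\kappa\,\ln(R/\epsilon)/(C\ln^{3/2}n)$.
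\end{theorem}
{\bf Proof.} {\em Step 1: The network.} Let $k$ be a large integer and $m=k^2$. Consider the cells of an $m\times m$ array, and call its rows and columns \emph{lines}. We need a permutation $\pi$ of the cells with the following property:
\begin{quote}
$(\ast)$ For any $k\times k$ subarray and any union $U$ of $k$ rows and $k$ columns, fewer than $t=\lceil5k\ln m\rceil$ cells of the subarray are mapped into $U$.
\end{quote}
The set $U$ contains at most a fraction $2/k$ of the cells. So a uniformly random $\pi$ fails for a given choice with probability at most $\binom{k^2}t(2/k)^t\le(2ek/t)^t\le m^{-5k}$. There are at most $m^{4k}$ choices, so a suitable $\pi$ exists.

The network has a centre $o$ and one agent for each cell. Each cell has $m^2-1$ leaves, joined to it in both directions. For each line there are two \emph{relays}, each a directed path with $m^2$ arcs and $m^2$ new agents. The outgoing relay starts at $o$, and its last agent has an arc to every cell of the line. The incoming relay ends at $o$, and its first agent receives an arc from every cell that $\pi$ maps into the line. Thus $n=m^4+4m^3+1$.

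{\em Step 2: The cut bound.} Put $u_e=1/m^2$ on the arcs at leaves and $u_e=1/m$ on all others. Then $\sum_eu_e\le Cm^2$. Let $S$ be a set with $o\notin S$. Suppose that it contains $s_1$ leaves whose cells lie outside $S$, contains $s_2$ cells, and meets $s_3$ relays. Then
\[
\sqrt{|S|/n}\le\sqrt{s_1}/m^2+\sqrt{s_2}/m+\sqrt{s_3}/m .
\]
We give three lower bounds on both the weight entering $S$ and the weight leaving it.

The leaves give $s_1/m^2$. Next, $s_2$ cells occupy at least $\sqrt{s_2}$ rows or at least $\sqrt{s_2}$ columns, and so do their images under $\pi$. This yields $\sqrt{s_2}$ arc-disjoint paths from $o$ to cells of $S$, and as many back, which gives $\sqrt{s_2}/m$. Finally, consider the $4m^2$ cycles through $o$ formed by an outgoing relay, a cell and an incoming relay. Each relay lies on $2m$ of them, so at least $ms_3$ of them meet $S$. Each arc lies on at most $2m$ of them, which gives $s_3/(2m)$. Hence $4u$ is feasible and $\Gamma_{\rm cut}\le C\sqrt n$.

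{\em Step 3: The polling constant.} Take orthonormal vectors $e_0,e_a^{\rm row},e_b^{\rm col},e_{ab}$. Give the cell $(a,b)$ and its leaves the unit vector $y=\frac12(e_0+e_a^{\rm row}+e_b^{\rm col}+e_{ab})$, and give zero to all other agents. Fix any root $z$ and any $S$ with $c_z(S)\le km^2$. Then $S$ lies in a strongly connected subgraph with at most $km^2$ arcs. Call a cell \emph{reached} if $S$ contains it or one of its leaves.

If the subgraph contains $o$, it contains the whole of every relay that it meets outside $o$, and so it uses at most $k$ relays. Every reached cell is adjacent to a used outgoing relay and to a used incoming relay. Let $I$ and $I'$ be the sets of rows and columns of the used outgoing relays, and let $X$ be the set of reached cells in $I\times I'$. By $(\ast)$, $|X|\le t$. If the subgraph avoids $o$, at most one cell is reached. In that case let $I$ consist of its row, if any, and let $I'=X=\emptyset$. In both cases the vector
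\[
\phi=e_0-\sum_{a\in I}e_a^{\rm row}-\sum_{b\in I'}e_b^{\rm col}+\sum_{(a,b)\in X}e_{ab}
\]
is orthogonal to $y_i$ for all $i\in S$. Moreover $\|\phi\|^2\le Ck\ln m$ and $\ip\phi{\bar y}\ge\frac{m^4}{2n}(1-2k/m)\ge\frac14$. So every combination of the $y_i$ with $i\in S$ is at squared distance at least $2\delta^2$ from $\bar y$, where $\delta^2=1/(Ck\ln m)$.

By \eqref{eq:vec}, a poll with error at most $\delta$ must have $c_z(\supp w)>km^2$ with probability at least $1/2$. Hence $\Gamma\ge\delta km^2/2$. This is the stated bound, because $n$ is of order $m^4=k^8$. Since $\Gamma_0\le2n$, Theorem~\ref{thm:low}(ii) applies when $\kappa\ge n$ and $k$ is large. \hfill$\Box$

\section{Conclusions}

On a known, strongly connected directed network, and in unrestricted dimension, high-accuracy stochastic optimization of smooth strongly convex costs has communication complexity $(\Gamma_0+\Gamma\sqrt\kappa)\ln(1/\epsilon)$ up to logarithms of $n$, under the conditions of Theorem~\ref{thm:low}. The network enters only through the price of estimating a mean, and this price can be polynomially larger than the cut bound.

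Several questions remain open. We have not determined the logarithmic factors, and we give no efficient way to find the best polls on a general network. Our oracle bound is that of a single machine; whether it can always be divided by $n$ at the same communication cost is not settled here. Switching and unknown graphs are also outside our results.

\appendices
\section{Proof of Lemma \ref{lem:epoch}}

Write $g(t)=\nabla F(x(t))$ and $D(x',x)=F(x')-F(x)-\ip{\nabla F(x)}{x'-x}$. Averaging a standard inequality for smooth convex functions \cite[Theorem 2.1.5]{nesterov} gives
\begin{equation}\label{eq:breg}
\frac1n\sum_i\|\nabla f_i(x')-\nabla f_i(x)\|^2\le2LD(x',x).
\end{equation}
For a block $I$ put $G_I=\sum_{t\in I}\hat g(t)$, and let $Q_j$ be the sum of $\|G_I\|^2$ over the blocks of level $j$. For $j<J$ put $D_j=\sum_{t:\ell(t)=j}D(x(t-2^j),x(t))$. Write $N=N_k$. We bound $\sum_t\ip{g(t)}{v(t)-x^*}$ from both sides.

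{\em Step 1: A lower bound.} For $t\ge1$, \eqref{eq:x} reads
\[
v(t)=x(t)+A\big(x(t)-u(t-1)\big)+\frac A\Lambda\sum_{j\in\mathcal J(t)}\big(x(t)-x(t-2^j)\big).
\]
By convexity, $\ip{g(t)}{v(t)-x^*}$ is at least
\[
\varphi(x(t))+A\big[F(x(t))-F(u(t-1))\big]+\frac A\Lambda\sum_{j\in\mathcal J(t)}\big[F(x(t))-F(x(t-2^j))+D(x(t-2^j),x(t))\big].
\]
For $t=0$ it is at least $\varphi(x(0))$. Smoothness gives
\[
F(x(t))-F(u(t))\ge\frac{\ip{g(t)}{\hat g(t)}}{2L}-\frac{\|\hat g(t)\|^2}{8L}\ge\frac{\|\hat g(t)\|^2}{8L}-\frac{\|\hat g(t)-g(t)\|^2}{4L}.
\]
Sum over $t$ and telescope, using $\varphi\ge0$, $D\ge0$, $J\le\Lambda$ and $A=8\gamma L$:
\begin{equation}\label{eq:s1}
\sum_t\ip{g(t)}{v(t)-x^*}\ge\sum_t\varphi(x(t))-2A\varphi(x(0))+\gamma Q_0-2\gamma\sum_t\|\hat g(t)-g(t)\|^2+\frac{8\gamma L}\Lambda\sum_{j<J}D_j .
\end{equation}

{\em Step 2: An upper bound with $\hat g$ in place of $g$.} If $I,I'$ are the two halves of a block, then $2\ip{G_I}{G_{I'}}=\|G_{I\cup I'}\|^2-\|G_I\|^2-\|G_{I'}\|^2$. So \eqref{eq:v} and summation by parts give
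\[
\sum_t\ip{\hat g(t)}{v(t)-x(0)}=-\frac\gamma2\sum_{j<H}\theta_j(Q_{j+1}-Q_j)\le\gamma Q_0-\frac\gamma{2\Lambda}\sum_{j<J}Q_j-\frac\gamma2Q_H .
\]
Also $\sum_t\ip{\hat g(t)}{x(0)-x^*}\le\frac\gamma2Q_H+\frac1{2\gamma}\|x(0)-x^*\|^2$. By strong convexity,
\begin{equation}\label{eq:s2}
\sum_t\ip{\hat g(t)}{v(t)-x^*}\le\frac{\varphi(x(0))}{\gamma\eta}+\gamma Q_0-\frac\gamma{2\Lambda}\sum_{j<J}Q_j .
\end{equation}

{\em Step 3: The tracking error.} Put $e(s)=\hat g(s)-g(s)$ if $\ell(s)=J$. Otherwise put $e(s)=\hat g(s)-g(s)-\hat g(s')+g(s')$, where $s'=s-2^{\ell(s)}$. The polls are unbiased, so the $e(s)$ are martingale differences. Let $I^s=\{s,\dots,s+2^{\ell(s)}-1\}$ and $E_j=\sum_{s:\ell(s)=j}\E\|e(s)\|^2$. Unrolling \eqref{eq:g} gives $\hat g(t)-g(t)=\sum_{s:t\in I^s}e(s)$, and hence
\begin{equation}\label{eq:s3}
\sum_t\E\|\hat g(t)-g(t)\|^2=\sum_{j\le J}2^jE_j .
\end{equation}
Since $v(s)$ is determined before $e(s)$ is drawn,
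\[
\E\sum_t\ip{g(t)-\hat g(t)}{v(t)-x^*}=-\E\sum_s\Big\langle e(s),\sum_{t\in I^s}(v(t)-v(s))\Big\rangle .
\]
If $\ell(s)=j$, the inner sum equals $-\gamma\sum_{l<j}\theta_l2^l\sum_IG_I$. Here $I$ runs over the $2^{j-l-1}$ blocks of level $l$ in $I^s$ that are first halves of blocks of level $l+1$. For fixed $j$ the sets $I^s$ are disjoint, and $\theta_l\le2$. The Cauchy--Schwarz inequality therefore gives
\begin{align}
\E\sum_t\ip{g(t)-\hat g(t)}{v(t)-x^*}&\le\sqrt2\gamma\sum_{l<j\le J}2^{-(j-l)/2}\sqrt{4^jE_j}\sqrt{\E Q_l}\notag\\
&\le\frac\gamma{2\Lambda}\sum_{l<J}\E Q_l+\frac{25\gamma\Lambda}4\sum_{j\le J}4^jE_j .\label{eq:s4}
\end{align}
The last line uses $\sqrt2xy\le\frac{5\Lambda}2x^2+\frac1{5\Lambda}y^2$ and $\sum_{m\ge1}2^{-m/2}<5/2$.

{\em Step 4: Combining the bounds.} From \eqref{eq:s1}--\eqref{eq:s4},
\[
\sum_t\E\varphi(x(t))+\frac{8\gamma L}\Lambda\sum_{j<J}\E D_j\le\Big(2A+\frac1{\gamma\eta}\Big)\varphi(x(0))+9\gamma\Lambda\sum_{j\le J}4^jE_j .
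\]
By \eqref{eq:vec}, \eqref{eq:breg} and Lemma~\ref{lem:poll},
\[
E_j\le\frac{2L}{b_j}\E D_j+\frac M{2^j}\Big(\frac1n+\frac1{b_j}\Big)\frac{2\nu^2}N ,
\]
where the first term is absent for $j=J$. The terms with $D_j$ contribute $(6\gamma L/\Lambda)\sum_j\E D_j$, which the left side absorbs. The remaining terms contribute at most $C\gamma M\nu^2/N$, because $\Lambda2^J/n\le\Lambda/\sqrt n\le C$. Divide by $M$, and use $2A/M=1/8$ and $8\le\gamma\eta M\le32$. \hfill$\Box$

\section{Proof of Lemma \ref{lem:chain}}

Fix an $\epsilon$-accurate protocol and its bound $T$.

{\em Step 1: A quadratic on tensor products.} Put $\beta=L/11$. In case (a) let $s=\sqrt{11/(\kappa r)}$ and $q=\sqrt{1-2sr}$, so that $q^2\ge1/2$. In case (b) let $s=22/\kappa$, $q=1/(2P)$ and $r=P^2$. Let $\omega=R\sqrt{\eta/(\beta s)}$. Direct substitution gives, in both cases,
\begin{equation}\label{eq:par}
s\le1,\quad qs\|p_i^k\|\le1,\quad \beta s\big(1-q^2(1+sr)\big)\ge\eta,\quad \frac{\omega^2}{1-q^2}\ge\frac{R^2}2,\quad \ln\frac1q\le\mu .
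\end{equation}

Repeat the gate periodically to obtain stages $p^1,\dots,p^K$, with $K$ chosen in Step 3. Let $r_k\le r$ be their energies. Let $\mathcal X_0=\R$, and let $\mathcal X_k$ be the tensor product of $\mathcal X_{k-1}$ with the space of stage $k$. The variable is $x=(x_0,\dots,x_K)\in\mathcal X=\bigoplus_k\mathcal X_k$. Put $\hat p_i^k=p_i^k/\|p_i^k\|$, or zero if $p_i^k=0$. Define a linear map $\Pi_{ik}:\mathcal X_k\to\mathcal X_{k-1}$ by $\Pi_{ik}(a\otimes b)=\ip{\hat p^k_i}ba$. It has norm at most one, and its adjoint is $a\mapsto a\otimes\hat p_i^k$. Set
\[
f_i(x)=\frac12\sum_{k=0}^Kd_k\|x_k\|^2+\frac\beta2\sum_{k=1}^K\|\Pi_{ik}x_k-\alpha_{ik}x_{k-1}\|^2-\beta s\omega x_0 ,
\]
where
\[
\alpha_{ik}=q\big(\ip{\hat p_i^k}{\bar p^k}+s\|p_i^k\|\big),\qquad d_k=\beta s\big(1-q^2(1+sr_{k+1})\big)\ \ (k<K),\qquad d_K=\beta s .
\]
By \eqref{eq:par}, $\eta\le d_k\le\beta$ and $|\alpha_{ik}|\le2$. So the Hessian of $f_i$ lies between $\eta I$ and $11\beta I=LI$.

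We claim that the minimizer of $F$ is
\[
x_k^*=\omega q^k\tau_k,\qquad \tau_k=\bar p^1\otimes\dots\otimes\bar p^k,\quad\tau_0=1 .
\]
At this point, $\Pi_{ik}x^*_k-\alpha_{ik}x^*_{k-1}=-qs\|p_i^k\|x^*_{k-1}$. After averaging over $i$, stage $k$ contributes $-\beta sx_k^*$ to the gradient in $x_k$, and $\beta sq^2(1+sr_k)x^*_{k-1}$ to the gradient in $x_{k-1}$. The linear term contributes $-\beta sx_0^*$ in $x_0$. The terms $d_kx_k^*$ cancel these contributions, which proves the claim. Also $F(0)-F(x^*)=\beta s\omega^2/2=\eta R^2/2$, so Assumption~\ref{a2} holds.

{\em Step 2: The subspace available to an agent.} For a sequence $\sigma$ of messages and an agent $j$, put $\K_j(\sigma)=\bigoplus_k\K_{j,k}(\sigma)$, where $\K_{j,0}(\sigma)=\R$ and
\[
\K_{j,k}(\sigma)=\spn\{p^1_{i_1}\otimes\dots\otimes p^k_{i_k}:\ \sigma\text{ carries }(i_1,\dots,i_k,j)\}.
\]
These subspaces have two properties.
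\begin{enumerate}
\item[(K1)] They grow as $\sigma$ is extended. After a message from $i$ to $j$, the new $\K_j$ contains the old $\K_i$.
\item[(K2)] If $x\in\K_j(\sigma)$, then $\nabla f_j(x)\in\K_j(\sigma)$.
\end{enumerate}
The first is immediate. For the second, deleting the letter $i_k$ from a carried word leaves a carried word, so $\Pi_{jk}\K_{j,k}\subseteq\K_{j,k-1}$. Repeating the last letter $j$ also gives a carried word, so $\K_{j,k-1}\otimes\hat p_j^k\subseteq\K_{j,k}$.

{\em Step 3: The distance from $x^*$ to this subspace.} Let $\sigma$ have total price $c(\sigma)$. Split it into windows numbered $0,\dots,W$ as follows. A message that would raise the price of the current window above $B$ becomes a separator, and a new window starts after it. Each window has price at most $B$, and $W\le c(\sigma)/B$.

Let $\mathcal U_l\subseteq\mathcal X_h$ be the span of the tensors of the words of length $h$ carried by window $l$. Let $\mathcal W_{m,l}\subseteq\mathcal X_{mh}$ be the corresponding span for the words of length $mh$ carried by $\sigma$ up to the end of window $l$. Put $\mathcal W_{0,l}=\R$ for $l\ge0$, and $\mathcal W_{m,-1}=\{0\}$ for $m\ge0$.

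Consider a word contributing to $\mathcal W_{m,l}$, and the part of its walk that joins its last $h$ letters. If this part uses only window $l$, those letters give a vector in $\mathcal U_l$. Otherwise it uses an earlier message, so the first $(m-1)h$ letters are carried by the end of window $l-1$. Since $\mathcal W_{m-1,l-1}\subseteq\mathcal W_{m-1,l}$, we obtain the orthogonal decomposition on the right of
\[
\mathcal W_{m,l}\subseteq\big(\mathcal W_{m-1,l-1}\otimes\mathcal X_h\big)\oplus\big((\mathcal W_{m-1,l}\cap\mathcal W_{m-1,l-1}^\perp)\otimes\mathcal U_l\big).
\]
Let $a_{m,l}$ be the squared norm of the projection of $\tau_{mh}=\tau_{(m-1)h}\otimes\tau_h$ onto $\mathcal W_{m,l}$. As the gate resists $B$,
\[
a_{m,l}\le a_{m-1,l-1}+\tfrac12(a_{m-1,l}-a_{m-1,l-1}).
\]
By induction, $a_{m,l}$ is at most the probability of at most $l$ heads in $m$ fair coin tosses. In particular $a_{2W+1,W}\le1/2$.

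Let $k_0=(2W+1)h$. For $k\ge k_0$, every tensor spanning $\K_{j,k}(\sigma)$ has its first $k_0$ factors in $\mathcal W_{2W+1,W}$. So $\dist(\tau_k,\K_{j,k}(\sigma))^2\ge1/2$. Choose $K$ so large that $q^{2(K-k_0)}\le1/2$ for every $\sigma$ with at most $T$ messages. For all such $\sigma$, \eqref{eq:par} gives
\begin{equation}\label{eq:far}
\dist(x^*,\K_j(\sigma))\ge\Big(\frac{\omega^2}2\sum_{k=k_0}^Kq^{2k}\Big)^{1/2}\ge\frac R3\exp\Big(-h\mu\Big(\frac{2c(\sigma)}B+1\Big)\Big).
\end{equation}
In a span protocol with exact gradients, (K1) and (K2) keep the output of agent $j$ in $\K_j(\sigma)$. The next step shows that a general protocol can do no better.

{\em Step 4: General protocols.} Write $f_i(x)=\frac\eta2\|x\|^2+\psi_i(x)$, and let $d_{\mathcal X}=\dim\mathcal X$. For large $d$, let $U:\mathcal X\to\R^d$ be a uniformly random linear isometry. Give agent $i$ the function $\frac\eta2\|x\|^2+\psi_i(U^Tx)$ on $\R^d$. Assumption~\ref{a2} still holds, and the minimizer is $Ux^*$.

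We first define a rounding map. Fix a small $\iota>0$. Let $\mathfrak K$ be the finite family of subspaces $\K_j(\sigma)$, where $\sigma$ has at most $T$ messages. For each $\zeta$ in the closed ball of radius $T/\iota$ in $\mathcal X$, choose a positive radius that is at most $\nu\sqrt\iota/L$ and less than half the distance from $\zeta$ to every member of $\mathfrak K$ not containing $\zeta$. Finitely many of the resulting open balls cover the closed ball. Let $\varrho$ be their least radius. For $y$ in the closed ball, let $[y]$ be the centre of the first covering ball that contains $y$. Then
\begin{equation}\label{eq:snap}
\|y\|\le T/\iota,\quad\K\in\mathfrak K,\quad\dist(y,\K)\le\varrho\quad\Longrightarrow\quad[y]\in\K .
\end{equation}
Outside the closed ball put $[y]=y$. This map does not depend on $d$.

On a query $x$, the oracle computes $y=U^Tx$, draws a Bernoulli variable $\xi$ of mean $\iota$, and returns
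\[
g_i(x,\xi)=\eta x+U\nabla\psi_i\Big([y]+\frac\xi\iota(y-[y])\Big).
\]
It is unbiased because $\nabla\psi_i$ is affine. Its variance is at most $L^2\|y-[y]\|^2/\iota\le\nu^2$.

A \emph{script} is a list of at most $T$ operations in which each query is labelled by one of the finitely many centres. The label $\zeta$ of a query by agent $i$ must lie in $\K_i(\sigma)$, where $\sigma$ lists the preceding messages. The number of scripts does not depend on $d$. Given a seed and a script, run the agents' rules along the script, and answer a query $x$ of agent $i$ with label $\zeta$ by $\eta x+U\nabla\psi_i(\zeta)$.

By (K1), (K2) and induction, the view of agent $j$ in this run depends on $U$ only through the restriction of $U$ to the current $\K_j(\sigma)$. Given this restriction, $U$ maps $\K_j(\sigma)^\perp$ by a uniformly random isometry into a space of dimension at least $d-d_{\mathcal X}$. So for a query or output $x$ of agent $j$, the conditional expectation of $\dist(U^Tx,\K_j(\sigma))^2$ is at most $d_{\mathcal X}\|x\|^2/(d-d_{\mathcal X})$. Take $d$ large. By Markov's inequality and a union bound, with probability at least $1-\iota$, all queries and outputs in all scripts satisfy
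\begin{equation}\label{eq:near}
\dist(U^Tx,\K_j(\sigma))\le\min\{\iota,\varrho\iota/T\}\,\|x\| .
\end{equation}

In the real run, with probability at least $1-(T+1)\iota$, every $\xi$ is zero and every query has norm at most $T/\iota$. If \eqref{eq:near} also holds, induction with \eqref{eq:snap} shows that the real run follows a script. In that event, with $\sigma$ the full sequence of messages,
\[
\|\hat x_j-Ux^*\|\ge\|U^T\hat x_j-x^*\|\ge\dist(x^*,\K_j(\sigma))-\iota\|\hat x_j\| .
\]
We have $\E\|\hat x_j\|\le R+\epsilon$, and always $\dist(x^*,\K_j(\sigma))\le R$. Hence, for small enough $\iota$,
\[
\E\dist(x^*,\K_j(\sigma))\le\epsilon+\iota(R+\epsilon)+(T+2)\iota R\le2\epsilon .
\]

{\em Step 5: Conclusion.} By \eqref{eq:far} and Jensen's inequality,
\[
2\epsilon\ge\frac R3\exp\Big(-h\mu\Big(\frac{2\,\E c(\sigma)}B+1\Big)\Big).
\]
This rearranges to the stated lower bound on $\E c(\sigma)$. The expectation includes the choice of $U$, so the worst-case expected cost is at least as large. \hfill$\Box$

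\end{document}
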